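# The Arithmetic of Blocking in a Test for Constancy of the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test for constant variance of Schmidt, Wornowizki, Fried and Dehling cuts a time series into $b$ blocks and computes Gini's mean difference of the logarithmic block variances. We ask whether it reaches the same decision with $b+1$ blocks. Under the assumptions of the original test, we find the joint law of the statistics for all $b$ of the prescribed order, both under the hypothesis and under local alternatives. Each is the sum of a sliding-block statistic, which carries the whole signal, and an independent Gaussian noise whose covariance is governed by greatest common divisors. The noise accounts for 34% of the variance and is renewed completely when one block is added. Consequently, a search over any growing set of nearby block numbers finds a rejection with probability tending to one. As the sample grows, the statistic obeys a law of the single logarithm with an explicit constant. Its sliding version obeys the law of the iterated logarithm and has strictly greater local power at the same block length.

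## 1. Introduction

Many tests for stationarity divide the sample into blocks and compare local estimates. Wornowizki, Fried and Meintanis [23] do so for the variance of independent observations. Schmidt, Wornowizki, Fried and Dehling [20] derive an asymptotic test for the model

$$X_i=\sigma(i/n)Y_i+\mu(i/n),\qquad 1\le i\le n, \tag{1}$$

where $(Y_i)$ is stationary and $\beta$-mixing with mean zero and variance one. Their statistic is Gini's mean difference of the logarithmic sample variances of about $n^{1-s}$ disjoint blocks. Schmidt [19] carries the construction over to the mean, Dehling, Giraudo and Schmidt [7] to functions of local moments, and Görz and Fried [11] to random fields.

The limit theorems in these papers concern one partition for each sample size. Yet the theory prescribes only the order of the number of blocks, so two analysts who follow it may well use $b$ and $b+1$ blocks. Do they agree when $n$ is large? Schmidt et al. [20, Section 5.3] notice that the power depends on how the blocks are aligned with the change points. We show that the partition matters even when there is no change, and that its effect persists in the limit.

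More precisely, let $T_{n,b}$ be the standardized statistic with $b$ blocks. Under the hypothesis we prove, jointly for all $b$ of order $n^{1-s}$, an approximation in law

$$T_{n,b}\approx G_b+A_b,\qquad \operatorname{Cov}(A_b,A_{b'})\asymp\frac{\gcd(b,b')^2}{bb'} .$$

Here $G$ and $A$ are independent Gaussian sequences with explicit covariances, and $G$ varies slowly with $b$. The limiting correlation of $T_{n,b}$ with $T_{n,b+1}$ is $0.661$, whereas its correlation with $T_{n,2b}$ is $0.699$. Thus adding one block changes the statistic more than doubling the number of blocks does. The approximation is accurate enough to determine the extremes over $b$, and the same method gives the almost sure behaviour in $n$.

For a single block length, the loss caused by disjoint blocks is well known. Meketon and Schmeiser [14] found the variance ratio $2/3$ for batch means. Drees and Neblung [8] and Bücher and Staud [4] give comparisons in extreme value theory. Closest to our decomposition is the observation of Robert, Segers and Ferro [18] that a disjoint-block estimator of the law of a block maximum equals the sliding one plus an asymptotically uncorrelated term. Several block lengths are treated jointly by Pedrosa and Schmeiser [16] and by Zou, Volgushev and Bücher [25], for sliding blocks, where no arithmetic term arises.

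To our knowledge, the joint law of the extra term over different partitions has not been determined before. Its covariance resembles Franel's formula [10] for dilated sawtooth functions. Laws of the single logarithm are familiar from the delayed sums of Lai [12]. For batch statistics, the almost sure results known to us concern consistency rather than exact fluctuations; see Flegal and Jones [9].

Section 2 states the results and Section 3 explains the main steps of the proofs. Section 4 discusses extensions. The remaining proofs are in the appendix.

## 2. Main Results

### 2.1. Basic Definitions and Assumptions

Put $\ell_n=n^s$ and $b_n=n^{1-s}$. A second exponent $q$ governs the estimation of the long run variance

$$\kappa^2=\operatorname{Var}(Y_1^2)+2\sum_{k\ge1}\operatorname{Cov}(Y_1^2,Y_{k+1}^2).$$

We assume throughout:

**(A1)** The function $\mu$ is Lipschitz, $\kappa>0$, and there are $0<\delta\le1$ and $\rho>1$ such that $\mathbb E|Y_1|^{4+2\delta}<\infty$ and the mixing coefficients satisfy $\beta(k)\le Ck^{-\rho(2+\delta)(1+\delta)/\delta^2}$.

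**(A2)** With $\gamma=\delta(\rho-1)/(\rho+1)$, we have $s<3/4$ and $(1-s)/\gamma<q<\min\{s,3(1-s)\}$.

Both follow from the conditions of [20, Corollary 2.8]. They imply $s>1/2$, $q>1/4$ and $\beta(k)\le Ck^{-6}$.

To treat the hypothesis and local alternatives together, let

$$\log\sigma^2(x)=\log\sigma_H^2+\kappa\,\omega_nf(x),\qquad \omega_n=(n\ell_n)^{-1/4},\qquad \Delta=\frac1{\sqrt\pi}\int_0^1f^2,$$

where $f$ has bounded variation and $\int_0^1f=0$. The hypothesis is $f=0$.

For a block length $\ell$, let $\mathcal D(n,\ell)$ consist of the disjoint blocks $\{(j-1)\ell+1,\dots,j\ell\}$, $1\le j\le\lfloor n/\ell\rfloor$. Let $\mathcal S(n,\ell)$ consist of all intervals of length $\ell$ in $\{1,\dots,n\}$. We call both families *designs*. Write $\hat\sigma_I^2=|I|^{-1}\sum_{i\in I}(X_i-\bar X_I)^2$ for the sample variance on $I$, and

$$U(\mathcal I)=\frac1{|\mathcal I|(|\mathcal I|-1)}\sum_{I\ne J\in\mathcal I}\bigl|\log\hat\sigma_I^2-\log\hat\sigma_J^2\bigr| .$$

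We use the estimator of $\kappa$ from [20]. Let $\tilde X_i$ be $X_i$ minus the mean of its block in $\mathcal D(n,\ell)$, where left-over observations are centred by the last block. Put $\tilde\ell=\lfloor n^q\rfloor$. For $J\in\mathcal D(n,\tilde\ell)$ let $\tilde\sigma_J^2=\tilde\ell^{-1}\sum_{i\in J}\tilde X_i^2$, and let $\hat\sigma_H^2$ be the average of these values. Then

$$\hat\kappa=\sqrt{\pi\tilde\ell/2}\;\operatorname{avg}_J\bigl|\tilde\sigma_J^2/\hat\sigma_H^2-1\bigr| .$$

With $\theta=2/\sqrt\pi$, the test statistic is

$$T(n,\ell)=\sqrt{\lfloor n/\ell\rfloor}\,\Bigl(\frac{\sqrt\ell}{\hat\kappa}\,U(\mathcal D(n,\ell))-\theta\Bigr).$$

Its sliding version $\bar T(n,\ell)$ has $U(\mathcal S(n,\ell))$ in place of $U(\mathcal D(n,\ell))$. By sorting, it can be computed in $O(n\log n)$ operations. Undefined statistics are set to zero. We abbreviate

$$T_{n,b}=T(n,\lfloor n/b\rfloor),\qquad T_n=T(n,\lfloor n^s\rfloor),$$

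and likewise for $\bar T$.

All limiting covariances derive from the function

$$\Psi(r)=\frac{16}\pi\Bigl(\sqrt{1-r^2/4}+\frac r2\arcsin\frac r2-1\Bigr),\qquad 0\le r\le1 .$$

The value $\psi^2=\Psi(1)=\frac43+\frac8\pi(\sqrt3-2)\approx0.651$ is the limit variance in [20]. The test there rejects if the statistic exceeds $\psi z_\alpha$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

Define two symmetric kernels. For $0<x\le y$, let

$$K_0(x,y)=2\int_0^{\sqrt{x/y}}\Psi(r)\,dr+\frac{y-x}{\sqrt{xy}}\,\Psi\bigl(\sqrt{x/y}\bigr).$$

For integers $b\le b'$ with $b/b'=u/v$ in lowest terms, let

$$K_1(b,b')=\frac1{\sqrt{uv}}\Bigl(2\sum_{t=1}^{u-1}\Psi\Bigl(\frac t{\sqrt{uv}}\Bigr)+\Psi\bigl(\sqrt{u/v}\bigr)\Bigr)-2\int_0^{\sqrt{u/v}}\Psi(r)\,dr .$$

Their diagonal values are

$$\psi_0^2=4+\frac{12\sqrt3-32}\pi\approx0.430,\qquad \psi_1^2=\frac{16-4\sqrt3}\pi-\frac83\approx0.221,$$

and $\psi_0^2+\psi_1^2=\psi^2$.

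The kernel $K_1$ is twice the error of the trapezoidal rule with $u$ steps of length $(uv)^{-1/2}$. Since $\Psi''(r)=8/(\pi\sqrt{4-r^2})$, the usual error formula gives

$$\frac2{3\pi}\,\frac{\gcd(b,b')^2}{b^{1/2}\,b'^{3/2}}\;\le\; K_1(b,b')\;\le\;\frac4{3\sqrt3\,\pi}\,\frac{\gcd(b,b')^2}{b^{1/2}\,b'^{3/2}},\qquad b\le b'. \tag{2}$$

### 2.2. Asymptotic Results

Fix $H>1$, let $\mathcal B_n$ be the set of integers in $[b_n/H,Hb_n]$, and put $b^*=\lfloor b_n\rfloor$. The *rectangle distance* between random vectors $V$ and $V'$ is the supremum of $|\mathbb P(V\in R)-\mathbb P(V'\in R)|$ over all products of intervals $R$.

**Theorem 2.1.** *The kernels $K_0$ and $K_1$ are positive semidefinite. Let $(G_b)$ and $(A_b)$ be independent centred Gaussian sequences with these covariances, and put $G_{n,b}=G_b+\Delta\sqrt{b_n/b}$. For some $\varepsilon>0$, the rectangle distance between*

$$\bigl(T_{n,b},\ \bar T_{n,b},\ T_{n,b}-\bar T_{n,b}\bigr)_{b\in\mathcal B_n}\quad\text{and}\quad\bigl(G_{n,b}+A_b,\ G_{n,b},\ A_b\bigr)_{b\in\mathcal B_n}$$

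*is $O(n^{-\varepsilon})$.*

If $b\ne b'$ and $b/b'\to1$, the reduced denominator of $b/b'$ tends to infinity. Hence $K_1(b,b')\to0$, while $K_0(b,b')\to\psi_0^2$. This proves the following corollary. From now on, $N,N_0,N_1,\dots$ are independent standard normal variables.

**Corollary 2.2.** *Let $b^{(1)},\dots,b^{(k)}$ be distinct integers, each asymptotic to $b_n$. Then*

$$\bigl(\bar T_{n,b^*},\,(T_{n,b^{(j)}})_{j\le k}\bigr)\xrightarrow{\mathcal D}\bigl(\Delta+\psi_0N_0,\ (\Delta+\psi_0N_0+\psi_1N_j)_{j\le k}\bigr).$$

*The test of [20] has asymptotic power $\Phi(\Delta/\psi-z_\alpha)$. The test that rejects if $\bar T_{n,b^*}>\psi_0z_\alpha$ has asymptotic level $\alpha$ and power $\Phi(\Delta/\psi_0-z_\alpha)$.*

In the limit, choosing the number of blocks amounts to drawing a random number and adding it to the sliding statistic.

**Example 2.3.** The limiting correlation between $b$ and $b+1$ blocks is $\psi_0^2/\psi^2\approx0.661$. Between $b$ and $2b$ blocks it is $\sqrt2\,\Psi(2^{-1/2})/\psi^2\approx0.699$.

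Now take a local alternative against which the test of [20] has asymptotic power $1/2$. The tests with $b$ and $b+1$ blocks then disagree with limiting probability $\pi^{-1}\arccos(\psi_0^2/\psi^2)\approx0.27$. For $\alpha=0.05$, the sliding test has power about $0.65$ against this alternative.

### 2.3. Searching over the Number of Blocks

For extremes, the noise terms behave like an independent sample, however the block numbers are selected in advance.

**Theorem 2.4.** *Let $\mathcal W_n\subset\mathcal B_n$ be deterministic sets with $\nu_n\to\infty$ elements, and put $D_{n,b}=(T_{n,b}-\bar T_{n,b})/\psi_1$.*

*(i) The empirical distribution function of $(D_{n,b})_{b\in\mathcal W_n}$ converges uniformly to $\Phi$ in probability. For every real $x$,*

$$\mathbb P\Bigl(\max_{b\in\mathcal W_n}D_{n,b}\le\sqrt{2\log\nu_n}+\frac{x-\frac12\log(4\pi\log\nu_n)}{\sqrt{2\log\nu_n}}\Bigr)\longrightarrow\exp(-e^{-x}).$$

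*(ii) If moreover $\max_{b\in\mathcal W_n}|b/b_n-1|\to0$, then*

$$\max_{b\in\mathcal W_n}T_{n,b}=\bar T_{n,b^*}+\psi_1\sqrt{2\log\nu_n}+o_{\mathbb P}(1),$$

$$\min_{b\in\mathcal W_n}T_{n,b}=\bar T_{n,b^*}-\psi_1\sqrt{2\log\nu_n}+o_{\mathbb P}(1).$$

*The proportion of $b\in\mathcal W_n$ with $T_{n,b}>\psi z_\alpha$ converges in distribution to $\Phi\bigl((\Delta+\psi_0N_0-\psi z_\alpha)/\psi_1\bigr)$.*

With probability tending to one, both decisions are therefore available among asymptotically equal block lengths. A correctly calibrated search, on the other hand, gains power. Rejecting when the maximum in (ii) exceeds $\psi_1\sqrt{2\log\nu_n}+\psi_0z_\alpha$ is asymptotically equivalent to the sliding test.

### 2.4. Growing Samples

An analyst who keeps to the rule $\ell=\lfloor n^s\rfloor$ also changes the partition whenever enough new data arrive. In the next theorem, the samples (1) of different sizes are built from the same sequence $(Y_i)$.

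**Theorem 2.5.** *Suppose that the hypothesis holds, and let $h_n$ be positive integers.*

*(i) If $h_n/\ell_n\to0$, then $T_{n+h_n}-T_n\to0$ in probability. If $h_n/\ell_n\to\infty$, then $\max_{n\le m\le n+h_n}T_m\to\infty$ in probability.*

*(ii) Almost surely,*

$$\limsup_{n\to\infty}\frac{T_n}{\sqrt{2\log n}}=\psi_1\sqrt{1-s},\qquad \limsup_{n\to\infty}\frac{\bar T_n}{\sqrt{2\log\log n}}=\psi_0 .$$

By (i), the statistic violates the continuity condition of Anscombe [1]. There are stopping times $m_n$ with $m_n/n\to1$ at which a true hypothesis is rejected with probability tending to one. By (ii), the largest values of $T_n$ are, to first order, produced by the partition alone.

## 3. Outline and Main Ideas of the Proofs

We linearize all statistics simultaneously, approximate the linear parts by a Gaussian vector, and compute its covariance by counting overlaps of blocks.

The positive constants $C$ and $\varepsilon$ may change from line to line, and $n$ is taken large. A random sequence $R_n$ is *negligible* if $\mathbb P(|R_n|>n^{-\varepsilon})=O(n^{-\varepsilon})$ for some $\varepsilon>0$.

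### 3.1. A Uniform Linearization

A length $\ell$ is *admissible* if $\ell_n/(2H)\le\ell\le2H\ell_n$. An interval is admissible if it has such a length and lies in $\{1,\dots,2n\}$. A pair $(m,\ell)$ is admissible if $\ell$ is admissible and $n\le m\le2n$, where we require $m=n$ unless $f=0$.

Put $\xi_i=(Y_i^2-1)/\kappa$, extend $f$ by zero, and define

$$Z_I=|I|^{-1/2}\sum_{i\in I}\xi_i,\qquad d_I=\omega_n|I|^{-1/2}\sum_{i\in I}f(i/n),\qquad \zeta_I=\bigl((-\tau_n)\vee Z_I\wedge\tau_n\bigr)+d_I .$$

The truncation level is $\tau_n=b_n^{1/2-\eta}$, with a small $\eta>0$ fixed in Section A.1. Note that $|d_I|\le Cb_n^{-1/4}$.

Let $g(x)=2(\mathbb E|x-N|-\theta)$ and $g_I=g(\zeta_I)-\mathbb Eg(\zeta_I)$. For weights $w$ on the admissible intervals, put

$$\Lambda(w)=\sum_Iw(I)\,g_I .$$

Let $w_{m,\ell}$ and $\bar w_{m,\ell}$ spread the total weight $\sqrt{\lfloor m/\ell\rfloor}$ evenly over $\mathcal D(m,\ell)$ and $\mathcal S(m,\ell)$, respectively.

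**Proposition 3.1.** *The maximum over admissible pairs of*

$$\bigl|T(m,\ell)-\Lambda(w_{m,\ell})-\Delta\sqrt{\ell/\ell_n}\bigr|+\bigl|\bar T(m,\ell)-\Lambda(\bar w_{m,\ell})-\Delta\sqrt{\ell/\ell_n}\bigr|$$

*is negligible.*

The proof must control the remainder for polynomially many designs at once. It uses the energy distance identity (see [21]): for every distribution function $F$ with a finite mean,

$$\iint|x-y|\,dF(x)\,dF(y)-\theta=\int g\,dF-2\int(F-\Phi)^2dx. \tag{3}$$

For an empirical $F$, the last integral is the squared norm of an average in $L^2(\mathbb R)$, to which exponential inequalities apply.

### 3.2. A Gaussian Approximation

Put $L=\lceil2H\ell_n\rceil$. We assign an interval $I$ to *cell* $k$ if $(k-1)L<\min I\le kL$. There are $O(b_n)$ cells.

Weights are *regular* if the sum of $|w(I)|$ over each cell is at most $C_0b_n^{-1/2}$. We fix $C_0$ so large that $w_{m,\ell}$, $\bar w_{m,\ell}$ and all differences of two of them are regular. Define

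$$Q(w,w')=\sum_{I,J}w(I)\,w'(J)\,\Psi(r_{IJ}),\qquad r_{IJ}=\frac{|I\cap J|}{\sqrt{|I||J|}},$$

and $Q(w)=Q(w,w)$.

Standard normal variables $V,V'$ with correlation $c$ satisfy $\mathbb E|VV'|=\frac2\pi(\sqrt{1-c^2}+c\arcsin c)$. If they have correlation $r$ and are independent of $N_1,N_2$, it follows that

$$\operatorname{Cov}(g(V),g(V'))=4\operatorname{Cov}(|V-N_1|,|V'-N_2|)=\Psi(r). \tag{4}$$

Thus $Q$ is the covariance form of the sums $\sum_I w(I)g(Z_I)$ when the $\xi_i$ are independent standard normal. In particular, it is positive semidefinite.

**Proposition 3.2.** *(a) Let $w_1,\dots,w_D$ be regular, with $D\le n^2$. Let $\Sigma$ be a covariance matrix with diagonal bounded away from zero and $\max_{j,k}|\Sigma_{jk}-Q(w_j,w_k)|=O(n^{-\varepsilon})$. Then the rectangle distance between $(\Lambda(w_j))_{j\le D}$ and $\mathcal N(0,\Sigma)$ is $O(n^{-\varepsilon'})$ for some $\varepsilon'>0$. This remains true after adding a vector whose maximum norm is negligible.*

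*(b) Fix $V>0$. Uniformly over regular $w$ with $Q(w)\le V$ and over $0\le x\le\log n$,*

$$\mathbb P(|\Lambda(w)|>x)\le Ce^{-x^2/(2V)}+Cn^{-5/2}.$$

### 3.3. Counting Overlaps

**Proposition 3.3.** *Uniformly over admissible pairs, and for $w$ equal to $w_{m,\ell}$ or $\bar w_{m,\ell}$,*

$$Q(w,\bar w_{m',\ell'})=\frac{m\wedge m'}{\sqrt{mm'}}\,K_0(\ell,\ell')+O(n^{-\varepsilon}). \tag{5}$$

*Uniformly over $b,b'\in\mathcal B_n$,*

$$Q\bigl(w_{n,\lfloor n/b\rfloor},w_{n,\lfloor n/b'\rfloor}\bigr)=K_0(b,b')+K_1(b,b')+O(n^{-\varepsilon}). \tag{6}$$

*Proof.* Move an interval of integer length $x$ through all integer positions relative to one of integer length $y\ge x$. Each of the overlaps $1,\dots,x-1$ occurs twice, and the overlap $x$ occurs $y-x+1$ times. The corresponding values of $\Psi$ add up to

$$P(x,y)=2\sum_{t=1}^{x-1}\Psi\Bigl(\frac t{\sqrt{xy}}\Bigr)+(y-x+1)\Psi\bigl(\sqrt{x/y}\bigr).$$

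For (5), fix $I\subset\{L,\dots,(m\wedge m')-L\}$. The sum of $\Psi(r_{IJ})$ over $J\in\mathcal S(m',\ell')$ is

$$P(\ell\wedge\ell',\ell\vee\ell')=\sqrt{\ell\ell'}\,K_0(\ell,\ell')+O(1).$$

Such $I$ form a proportion $(m\wedge m')/m+O(1/b_n)$ of their design. The other $I$ that meet $\{1,\dots,m'\}$ form a proportion $O(1/b_n)$, and none contributes more. Multiplying by the weights gives (5).

For (6), note that $\mathcal D(n,\lfloor n/b\rfloor)$ has exactly $b$ blocks, since $s>1/2$. Replace them by the real intervals $((j-1)n/b,jn/b]$, and do the same for $b'$. The endpoints move by $O(b_n)$ and $\Psi$ is Lipschitz, so $Q$ changes by $O(b_n/\ell_n)$.

Let $b/b'=u/v\le1$ in lowest terms. In units of $n/(bv)$, the blocks have lengths $v$ and $u$, and their joint pattern repeats $\gcd(b,b')$ times. Within one period, the relative positions are $ku-jv$ with $0\le j<u$ and $0\le k<v$. Other integers $k$ give no overlap and may be included. Since $u$ and $v$ are coprime, $ku-jv$ then takes every integer value exactly once. Hence the modified $Q$ equals

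$$\frac{\gcd(b,b')}{\sqrt{bb'}}\,P(u,v)=\frac{P(u,v)}{\sqrt{uv}}=K_0(b,b')+K_1(b,b').\qquad\square$$

### 3.4. Proof of Theorem 2.1

Write $w_b$ and $\bar w_b$ for the weights with $m=n$ and $\ell=\lfloor n/b\rfloor$. The kernel $K_0$ is a smooth function of the ratio of its smaller to its larger argument. Proposition 3.3 therefore gives, up to $O(n^{-\varepsilon})$,

$$Q(\bar w_b,\bar w_{b'})=K_0(b,b'),\qquad Q(w_b-\bar w_b,\bar w_{b'})=0,$$

$$Q(w_b-\bar w_b,\,w_{b'}-\bar w_{b'})=K_1(b,b').$$

Both kernels are unchanged when their arguments are multiplied by a common integer. Any finite set of positive integers can be moved into $\mathcal B_n$ in this way if $H$ is large. Letting $n\to\infty$ shows that both kernels are positive semidefinite.

Now apply Proposition 3.2(a) to the weights $w_b$, $\bar w_b$ and $w_b-\bar w_b$, $b\in\mathcal B_n$. Proposition 3.1 and the relation $\lfloor n/b\rfloor/\ell_n=b_n/b+O(1/\ell_n)$ finish the proof. $\square$

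## 4. Extensions

### 4.1. Block Means

The trend test of Schmidt [19] uses Gini's mean difference of block means. Suppose that the mean and the variance are constant, and standardize by the true long run variance, assumed positive. Up to a common shift, the standardized block means are then exactly the $Z_I$, with $\xi_i$ a multiple of $Y_i$. No expansion of the logarithm is needed. Theorems 2.1, 2.4 and 2.5 therefore hold for this statistic with $\Delta=0$, and $2+\delta$ moments suffice in (A1).

### 4.2. Other Kernels

A different kernel of the form $h(|x-y|)$ leads to a different even function $g$. Propositions 3.2 and 3.3 hold for every Lipschitz $g$, with $\Psi$ defined by the left side of (4). For even $g$, the Hermite expansion gives $\Psi(r)=\sum_{k\ge1}c_kr^{2k}$ with $c_k\ge0$. Hence

$$\psi_1^2=\sum_{k\ge1}c_k\,\frac{2k-1}{2k+1}\ \ge\ \frac{\psi^2}3 .$$

At least a third of the variance of the linear part is thus due to the partition, whichever such $g$ is used. We have proved the uniform linearization only for Gini's kernel.

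**Remark 4.1.** The numbers in this paper are values of limit formulas, not simulation results. With the choice $s=0.7$ of [20], the number of blocks grows slowly. The extreme value and almost sure statements should therefore not be read as accurate approximations for moderate $n$.

## Appendix A. Proofs

The cited results (R1)–(R5) are stated in Section A.6.

### A.1. Preliminaries

By (A1), $\beta(k)^{\delta/(2+\delta)}=O(k^{-2-\varepsilon})$. Hence (R2) applies to both $(\xi_i)$ and $(Y_i)$ with some $p>2$. Fix $0<\eta<1/2-1/p$, and fix $\gamma'<\gamma$ with $1-s<q\gamma'$.

Let

$$M_k=1+L^{-1/2}\max_J\Bigl(\Bigl|\sum_{i\in J}\xi_i\Bigr|+\Bigl|\sum_{i\in J}Y_i\Bigr|\Bigr),$$

where $J$ runs through the intervals in $((k-3)L,(k+3)L]\cap\mathbb N$. Write $M_I=M_k$ if $I$ belongs to cell $k$. By (R2), $\mathbb EM_k^p\le C$. This has two consequences.

First, $\bar M=b_n^{-1}\sum_kM_k^2$ has bounded expectation, and the average of $M_I^2$ over any design is at most $C\bar M$. Second, let $\Omega_n$ be the event that $M_I\vee|Z_I|\le\tau_n$ for all admissible $I$. Since $|Z_I|\le CM_I$,

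$$\mathbb P(\Omega_n^c)\le Cb_n\tau_n^{-p}=O(n^{-\varepsilon}).$$

Let $W_1$ denote the Wasserstein distance, which equals the $L^1$ distance between distribution functions. Davydov's covariance inequality gives $\operatorname{Var}(\xi_1+\dots+\xi_k)=k+O(1)$. Integrating the bound in (R3) therefore yields

$$W_1\Bigl(k^{-1/2}\sum_{i\le k}\xi_i,\ N\Bigr)\le Ck^{-\gamma'/2},\qquad k\ge1. \tag{7}$$

Truncation is $1$-Lipschitz, and $\mathbb E(|N|-\tau_n)_+$ decays faster than any power of $n$. Thus, for admissible $I$,

$$W_1(\zeta_I,N+d_I)\le C\ell_n^{-\gamma'/2}\le Cn^{-\varepsilon}b_n^{-1/2}. \tag{8}$$

By (R1), $O(b_n)$ groups of observations separated by gaps of order $\ell_n$ can be made independent outside an event of probability

$$O(b_n\ell_n^{-6})=O(n^{-5/2}). \tag{9}$$

We also use summation by parts. A sum $\sum_{i\in I}c_ix_i$ is bounded by the largest absolute sum of the $x_i$ over a subinterval, multiplied by $\max|c_i|$ plus the total variation of $(c_i)$.

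By scale invariance we take $\sigma_H=1$. We write $\sigma_i$ and $\mu_i$ for the scale and mean of the $i$th observation, and put $a_n=b_n^{-1}+\ell_n^{-1/2}$. Then $\omega_n\le a_n$, and (A2) gives

$$\sqrt n\,a_n^2+\sqrt{b_n}\,a_n+\sqrt{b_nn^q}\,a_n^2=O(n^{-\varepsilon}). \tag{10}$$

### A.2. Proof of Proposition 3.1

**Lemma A.1.** *The maximum of $\sqrt{b_n}\,|\hat\kappa-\kappa|$ over all admissible pairs $(m,\ell)$ is negligible.*

*Proof.* Let $\tilde\ell=\lfloor m^q\rfloor$ and $J\in\mathcal D(m,\tilde\ell)$. Define $Z_J$, $d_J$ and $M_J$ as above. Define $\tilde M_J$ like $M_J$, with $\lceil2n^q\rceil$ in place of $L$. Define $\zeta_J$ with the truncation level $n^{(1-q)(1/2-\eta)}$. As for $\Omega_n$, no $Z_J$ is affected by this truncation outside an event of probability $O(n^{-\varepsilon})$.

Write $\tilde X_i=\sigma_iY_i+e_i$. At most two block means are used for centring within $J$. Hence the maximum and the variation of $(e_i)$ on $J$ are at most $Ca_nM_J$. Expanding $\tilde X_i^2$ and summing by parts gives

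$$V_J:=\sqrt{\tilde\ell}\,(\tilde\sigma_J^2-1)=\kappa(Z_J+d_J)+O\bigl(a_nM_J\tilde M_J+n^{q/2}a_n^2M_J^2\bigr).$$

By (10), the average of the error terms is at most $n^{-\varepsilon}b_n^{-1/2}$ times a variable that has bounded expectation and does not depend on $(m,\ell)$.

We have $d_J^2\le Cn^{q-s}b_n^{-1/2}$. Since $f$ has bounded variation and integral zero, also $|\operatorname{avg}d_J|\le Cn^{q-1}$. Using (7) and $\mathbb E|N+d|=\sqrt{2/\pi}+O(d^2)$, we see that both $\operatorname{avg}\mathbb E\zeta_J$ and $\operatorname{avg}\mathbb E|\zeta_J|-\sqrt{2/\pi}$ are $O(n^{-\varepsilon}b_n^{-1/2})$.

For each of the $O(n^q)$ values of $\tilde\ell$, apply (R1) separately to the odd and the even blocks of $\mathcal D(2n,\tilde\ell)$. The total failure probability is $O(n^{1-6q})=O(n^{-1/2})$. The $\zeta_J$ have bounded variances. By Bernstein's inequality and a union bound, the averages of $\zeta_J$ and $|\zeta_J|$ lie within $C(n^{q-1}\log n)^{1/2}$ of their means for all $m$, with probability $1-O(n^{-1/2})$.

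As $q<s$, it follows that $\bar V=\operatorname{avg}V_J$ and $\operatorname{avg}|V_J|-\kappa\sqrt{2/\pi}$ are uniformly negligible after multiplication by $\sqrt{b_n}$. The lemma follows from

$$\hat\kappa=\sqrt{\pi/2}\;\frac{\operatorname{avg}|V_J-\bar V|}{1+\tilde\ell^{-1/2}\bar V}.\qquad\square$$

Now let $\mathcal I$ be either design of an admissible pair $(m,\ell)$, and put $b=\lfloor m/\ell\rfloor$. All bounds below are uniform in $\mathcal I$.

*Step 1: the logarithm and the mean.* For $I\in\mathcal I$, let $\bar\mu$ be the average of the $\mu_i$ on $I$. Then

$$\hat\sigma_I^2=\frac1\ell\sum_I\sigma_i^2(1+\kappa\xi_i)-\Bigl(\frac1\ell\sum_I\sigma_iY_i\Bigr)^2+\frac2\ell\sum_I\sigma_iY_i(\mu_i-\bar\mu)+\frac1\ell\sum_I(\mu_i-\bar\mu)^2 .$$

On $I$, the maximum and the variation of $\sigma_i^2-1$ are $O(\omega_n)$, and those of $\mu_i-\bar\mu$ are $O(1/b_n)$. Summation by parts gives

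$$\hat\sigma_I^2=1+\kappa\ell^{-1/2}(Z_I+d_I)+O(a_n^2M_I^2).$$

On $\Omega_n$ we have $a_nM_I\le a_n\sqrt{b_n}\to0$, and therefore

$$\log\hat\sigma_I^2=\kappa\ell^{-1/2}\zeta_I+O(a_n^2M_I^2).$$

In particular, $\sqrt\ell\,U(\mathcal I)\le C\bar M$ on $\Omega_n$. By Lemma A.1, replacing $\hat\kappa$ by $\kappa$ causes a negligible error.

Let $F$ be the empirical distribution function of $(\zeta_I)_{I\in\mathcal I}$. On $\Omega_n$,

$$\sqrt b\,\Bigl|\frac{\sqrt\ell}\kappa U(\mathcal I)-\iint|x-y|\,dF\,dF\Bigr|\le C\sqrt n\,a_n^2\bar M+C\tau_nb_n^{-1/2}.$$

The last term accounts for the factor $|\mathcal I|/(|\mathcal I|-1)$. The right side is negligible. By (3), it remains to study $\sqrt b\,\|F-\Phi\|^2$ and $\sqrt b\int g\,dF$, where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

*Step 2: the quadratic term.* Since $f$ has bounded variation and integral zero,

$$\operatorname{avg}d_I=O(b_n^{-5/4}),\qquad \operatorname{avg}d_I^2=\ell\omega_n^2\Bigl(\int f^2+O(1/b_n)\Bigr). \tag{11}$$

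The squared $L^2$ distance of two distribution functions is at most their $L^1$ distance. Moreover, $\|\Phi(\cdot-d)-\Phi+d\,\Phi'\|\le Cd^2$. So (8) and (11) give

$$\sqrt b\,\|\mathbb EF-\Phi\|^2=O(n^{-\varepsilon}).$$

Next, $F-\mathbb EF$ is the average of the centred functions $\chi_I=\mathbf 1_{[\zeta_I,\infty)}-\mathbb E\mathbf 1_{[\zeta_I,\infty)}$, and $\|\chi_I\|^2\le C\tau_n$. Split $\mathcal I$ into classes according to $\min I$ modulo $2\ell$. There are at most $C|\mathcal I|/b_n$ nonempty classes. Each has $O(b_n)$ members, separated by gaps of length $\ell$.

For independent copies, the sum of the $\chi_I$ over a class has expected norm at most $C\sqrt{b_n\tau_n}$. By the bounded differences inequality and (9), the norm of the original sum exceeds $C\sqrt{b_n\tau_n\log n}$ with probability $O(n^{-5/2})$.

A class is determined by $\ell$, its residue and its size. All designs together thus have $O(\ell_n^2b_n)=O(n^2)$ classes. With probability $1-O(n^{-1/2})$, every design therefore satisfies

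$$\sqrt b\,\|F-\mathbb EF\|^2\le C\tau_nb_n^{-1/2}\log n=Cb_n^{-\eta}\log n .$$

*Step 3: the linear term.* The centred part of $\sqrt b\int g\,dF$ is $\Lambda(w_{m,\ell})$ or $\Lambda(\bar w_{m,\ell})$. For its mean, note that $g$ is $2$-Lipschitz and

$$\mathbb Eg(N+d)=2\bigl(\mathbb E|\sqrt2N+d|-\theta\bigr)=d^2/\sqrt\pi+O(d^4).$$

By (8) and (11),

$$\sqrt b\,\operatorname{avg}\mathbb Eg(\zeta_I)=\sqrt b\,\ell\omega_n^2\Delta+O(n^{-\varepsilon})=\Delta\sqrt{\ell/\ell_n}+O(n^{-\varepsilon}).\qquad\square$$

### A.3. Proof of Proposition 3.2

**Lemma A.2.** *Uniformly over admissible $I$ and $J$, we have $\mathbb Eg_Ig_J=\Psi(r_{IJ})+O(n^{-\varepsilon})$. If their distance is at least $L$, then $\mathbb Eg_Ig_J=O(n^{-5/2})$.*

*Proof.* The second claim follows from (R1) and $|g_I|\le C\tau_n$, because $\tau_n^2\beta(L)=O(n^{-5/2})$.

For the first claim, cut $I\cup J$ into at most three disjoint intervals such that $I$ and $J$ are unions of them. Delete the last $h=\lceil\sqrt{\ell_n}\,\rceil$ points of each piece, or the whole piece if it is shorter. The deleted sums of the $\xi_i$ have $L^1$ norm $O(\sqrt h)$. By (R1), the remaining sums agree with independent copies outside an event of probability $2\beta(h)$.

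By (7), these copies can be coupled with independent centred normal variables whose variances are the lengths of the full pieces. The $L^1$ error is $O(\ell_n^{(1-\gamma')/2}+\sqrt h)$. Adding and standardizing, we obtain a standard normal pair $(V_I,V_J)$ with correlation $r_{IJ}$ such that $\zeta_I-V_I$ and $\zeta_J-V_J$ are negligible, with uniform constants.

Both differences are bounded in $L^p$ with $p>2$. By Hölder's inequality, their $L^2$ norms are $O(n^{-\varepsilon})$. Since $g$ is Lipschitz, (4) proves the claim. $\square$

Group the cells into alternating long runs of $k_n=\lceil b_n^{\eta/2}\rceil$ cells and short runs of two cells. Split $\Lambda(w)$ into the contributions of the runs. The observations used by different long runs are at distance at least $L$, and the same holds for different short runs. By (9), we may make the long contributions independent, and separately the short ones, at a cost of $O(n^{-5/2})$. This coupling serves all $w$ at once.

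Each short contribution is bounded by $Cb_n^{-\eta}$ and has variance $O(1/b_n)$. Their variances add up to $O(1/k_n)$. By Bernstein's inequality, their sum exceeds $b_n^{-\eta/8}$ in absolute value with probability at most $2\exp(-b_n^{\eta/4}/C)$. It is thus negligible uniformly over $n^2$ choices of $w$.

Each long contribution is bounded by $Ck_n\tau_nb_n^{-1/2}\le Cb_n^{-\eta/2}$. To find the covariance of their sum, weight each pair $(I,J)$ by $|w(I)w'(J)|$. By regularity:

- all pairs have total weight $O(b_n)$;
- pairs at distance less than $L$ have total weight $O(1)$;
- overlapping pairs that do not belong to a common long run have total weight $O(1/k_n)$.

By Lemma A.2, the sums of the independent long contributions to $\Lambda(w)$ and $\Lambda(w')$ thus have covariance $Q(w,w')+O(n^{-\varepsilon})$.

Part (a) now follows from the three statements in (R4). For part (b), Bernstein's inequality bounds the tail of the long sum at $y=(x-b_n^{-\eta/8})_+$ by

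$$2\exp\Bigl(-\frac{y^2}{2V+Cn^{-\varepsilon}(1+y)}\Bigr).$$

This is at most $Ce^{-x^2/(2V)}$ for $x\le\log n$. $\square$

### A.4. Proof of Theorem 2.4

(i) Let $c_{bb'}=K_1(b,b')/\psi_1^2$. For $b\ne b'$, write the ratio of the smaller to the larger number as $u/v$ in lowest terms, so that $v\ge2$. By (2),

$$0\le c_{bb'}\le\frac2{\sqrt3}\,u^{-1/2}v^{-3/2}<\frac12 .$$

For fixed $b$, each pair $(u,v)$ arises from at most two values of $b'$. Treating $v\le\nu_n$ and $v>\nu_n$ separately gives

$$\sum_{b'\in\mathcal W_n\setminus\{b\}}c_{bb'}\le C\sum_{v\le\nu_n}\sum_{u<v}u^{-1/2}v^{-3/2}+C\nu_n^{-1/2}\le C\log\nu_n. \tag{12}$$

The threshold $y$ in the theorem satisfies $y^2=(2+o(1))\log\nu_n$. By (R5) and (12),

$$\Bigl|\mathbb P\Bigl(\max_{b\in\mathcal W_n}A_b\le\psi_1y\Bigr)-\Phi(y)^{\nu_n}\Bigr|\le C\nu_n(\log\nu_n)\,e^{-2y^2/3}\longrightarrow0 .$$

Since $\Phi(y)^{\nu_n}\to\exp(-e^{-x})$, Theorem 2.1 gives the limit law of the maximum.

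Now apply (R5) to pairs, and use (12) and Theorem 2.1 again. At a fixed point $t$, the empirical distribution function of the $D_{n,b}$ has mean $\Phi(t)+o(1)$ and variance $O(\nu_n^{-1}\log\nu_n+n^{-\varepsilon})$. Monotonicity and the continuity of $\Phi$ make the convergence uniform.

(ii) The kernel $K_0$ is scale invariant and locally Lipschitz. Hence $(G_b)$ has the law of $(G(b/b_n))$ for a Gaussian process $G$ on $(0,\infty)$ with continuous paths.

Consider the maximum and the negative minimum of $\bar T_{n,b}$ over $\mathcal W_n\cup\{b^*\}$. Their joint distribution function is a rectangle probability. By Theorem 2.1, they converge jointly to $(\Delta+G(1),-\Delta-G(1))$. Their sum therefore tends to zero in probability, and so

$$\max_{b\in\mathcal W_n}|\bar T_{n,b}-\bar T_{n,b^*}|=o_{\mathbb P}(1).$$

All claims now follow from (i), whose proof applies equally to $-D_{n,b}$. $\square$

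### A.5. Proof of Theorem 2.5

For $n\le m\le2n$, write $w^m=w_{m,\lfloor m^s\rfloor}$ and $\bar w^m=\bar w_{m,\lfloor m^s\rfloor}$. By Proposition 3.1, we may replace $T_m$ and $\bar T_m$ by $\Lambda(w^m)$ and $\Lambda(\bar w^m)$. The exceptional probabilities are summable along the sequences of sample sizes used below.

Fix $0<\lambda<1$. The constant $C$ in the next three bounds does not depend on $\lambda$.

If $|m-m'|\le\lambda\ell_n$, the two block lengths differ by at most $\lambda\ell_n/b_n+1$. The endpoints of the $j$th blocks then differ by at most $C(\lambda\ell_n+b_n)$, and the numbers of blocks by $O(1)$. Since $\Psi$ is nonnegative and Lipschitz,

$$Q(w^m-w^{m'})\le C\lambda\qquad\text{if }|m-m'|\le\lambda\ell_n. \tag{13}$$

From (5) and $Q(w^m)=\psi^2$ we also get

$$Q(w^m-\bar w^{m'})\le\psi_1^2+C\lambda\qquad\text{if }|m-m'|\le\lambda n, \tag{14}$$

$$Q(\bar w^m-\bar w^{m'})\le C|m-m'|/n+Cn^{-\varepsilon},\qquad Q(\bar w^m)=\psi_0^2+o(1). \tag{15}$$

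*Proof of (i).* The first claim follows from (13) and Proposition 3.2(b), since $\lambda$ is arbitrary.

For the second claim, let $b=b^*-j$ with $1\le j\le b_n^{1-\lambda}$. The sequence $\lfloor m^s\rfloor$ is nondecreasing and takes every positive integer value. So there is a least $m(b)\ge n$ with $\lfloor m(b)^s\rfloor=\lfloor n/b\rfloor$, and

$$m(b)\le n(b_n/b)^{1/s}+1\le n+Cj\ell_n .$$

The design of $T_{m(b)}$ is that of $T_{n,b}$ with $O(j)$ blocks appended. Hence, uniformly in $j$,

$$Q\bigl(w^{m(b)}-w_{n,\lfloor n/b\rfloor}\bigr)\longrightarrow0. \tag{16}$$

For fixed $k$, the sample sizes $m(b^*-j)$, $j\le k$, eventually lie in $[n,n+h_n]$. By (16) and Corollary 2.2, the maximum of the corresponding statistics converges in law to $\psi_0N_0+\psi_1\max_{1\le j\le k}N_j$. Let $k\to\infty$.

*The lower bound for $T_n$.* Apply Theorem 2.4(ii) to $\mathcal W_n=\{b^*-j:1\le j\le b_n^{1-\lambda}\}$. By (16), Proposition 3.2(b) and a union bound,

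$$\max_{b\in\mathcal W_n}|T_{m(b)}-T_{n,b}|=o_{\mathbb P}\bigl(\sqrt{\log n}\bigr).$$

Therefore

$$\mathbb P\Bigl(\max_{n\le m\le2n}T_m\ge(1-\lambda)\psi_1\sqrt{2(1-s)\log n}\Bigr)\longrightarrow1 .$$

Events whose probabilities tend to one occur infinitely often almost surely. Let $\lambda\to0$.

*The upper bound for $T_n$.* In $[n,2n]$, choose a fine grid of $O(b_n)$ integers with mesh at most $\lambda\ell_n$. Choose also a coarse grid of $O(1)$ integers with mesh at most $\lambda n$. Given $m$, let $m'$ be the nearest fine point, and let $m''$ be the coarse point nearest to $m'$. Then

$$\Lambda(w^m)=\Lambda(w^m-w^{m'})+\Lambda(w^{m'}-\bar w^{m''})+\Lambda(\bar w^{m''}).$$

The three terms range over $O(n)$, $O(n^{1-s})$ and $O(1)$ variables. By (13)–(15), their values of $Q$ are at most $C\lambda$, $\psi_1^2+C\lambda$ and $1$. Proposition 3.2(b) shows that, with probability $1-O(n^{-\lambda})$,

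$$\max_{n\le m\le2n}\frac{|\Lambda(w^m)|}{\sqrt{2\log n}}\le\sqrt{2C\lambda}+\sqrt{(\psi_1^2+C\lambda)(1-s+\lambda)}+\sqrt\lambda .$$

Apply the Borel–Cantelli lemma along $n=2^k$, and let $\lambda\to0$.

*The upper bound for $\bar T_n$.* Consider the centred Gaussian vector with covariances $Q(\bar w^m,\bar w^{m'})$, $n\le m,m'\le2n$. By (15), its covering number at radius $t\le1$ is at most $C/t^2$ for $t\ge Cn^{-\varepsilon/2}$, and at most $n+1$ otherwise. Dudley's entropy bound shows that its expected maximum is bounded. Gaussian concentration and Proposition 3.2(a) give

$$\mathbb P\Bigl(\max_{n\le m\le 2n}\Lambda(\bar w^m)>(1+\lambda)\psi_0\sqrt{2\log\log n}\Bigr)\le(\log n)^{-1-\lambda}+O(n^{-\varepsilon}).$$

This is summable along $n=2^k$.

*The lower bound for $\bar T_n$.* Let $n_k=\lfloor\exp(k^{1+\lambda})\rfloor$. For $n=n_k$, split $\Lambda(\bar w^n)=\Lambda_k'+\Lambda_k''$, where $\Lambda_k''$ collects the intervals with $\min I\le2n_{k-1}$. By Lemma A.2,

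$$\operatorname{Var}\Lambda_k''=O(n_{k-1}/n_k+1/b_{n_k}).$$

These variances are summable, so $\Lambda_k''\to0$ almost surely.

The variable $\Lambda_k'$ depends only on the $Y_i$ with $2n_{k-1}<i\le n_k$. By (R1) and $\sum_k\beta(n_{k-1})<\infty$, the $\Lambda_k'$ eventually agree with independent copies. The value of $Q$ for their weights tends to $\psi_0^2$. Thus Proposition 3.2(a) gives

$$\mathbb P\bigl(\Lambda_k'>\psi_0\sqrt{2(1-\lambda)\log k}\bigr)=k^{-(1-\lambda)+o(1)} .$$

Since $\log\log n_k\sim(1+\lambda)\log k$, the second Borel–Cantelli lemma and $\lambda\to0$ complete the proof. $\square$

### A.6. Auxiliary Results from the Literature

Bernstein's inequality, the bounded differences inequality, Dudley's bound and Gaussian concentration can be found in [3]. The use of (R2) and (R3) for block sums follows [20].

**(R1)** (Berbee [2].) Let $V_1,V_2,\dots$ be random vectors that depend on successive intervals of a $\beta$-mixing sequence, with distance at least $h_j$ between the $(j-1)$th and the $j$th interval. On an extended space, there are independent $V_j^*$ with the laws of the $V_j$ and $\mathbb P(V_j^*\ne V_j)\le\beta(h_j)$.

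**(R2)** (Yokoyama [24, Theorem 1], with Móricz [15, Theorem 1].) Let $S_k$ be the partial sums of a centred stationary sequence with $2+\delta$ moments. If $2<p<2+\delta$ and $\sum_kk^{p/2-1}\beta(k)^{(2+\delta-p)/(2+\delta)}<\infty$, then $\mathbb E\max_{j\le k}|S_j|^p\le Ck^{p/2}$.

**(R3)** (Tikhomirov [22, Theorem 1], with Petrov [17, Chapter V, Theorem 9].) Suppose that a centred stationary sequence has $2+\delta$ moments, the mixing rate in (A1) and a positive long run variance. For large $k$ and all $x$,

$$\bigl|\mathbb P\bigl(S_k\le x\sqrt{\operatorname{Var}S_k}\bigr)-\Phi(x)\bigr|\le\frac{Ck^{-\gamma/2}\log k}{1+x^2}.$$

**(R4)** Let $D\ge3$, and let $V$ be a centred Gaussian vector in $\mathbb R^D$ with variances in $[c,1/c]$. The following hold with $C$ depending only on $c$.

- A sum of $k\ge4$ independent centred vectors with coordinates bounded by $y$, and with the covariance matrix of $V$, has rectangle distance at most $C(y^2\log^7(Dk))^{1/6}$ from $V$. This is the bounded case of [5, Proposition 2.1].
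- A centred Gaussian vector whose covariances differ from those of $V$ by at most $y$ has rectangle distance at most $C\sqrt y\log D$ from $V$ [6, Proposition 2.1].
- Moving all faces of a rectangle by at most $y$ changes its probability under $V$ by at most $Cy\sqrt{\log D}$. This is Nazarov's inequality [5, Lemma A.1].

Smaller dimensions are covered by repeating coordinates.

**(R5)** ([13, Corollary 4.2.4].) Jointly Gaussian standard variables $V_1,\dots,V_\nu$ with correlations $|c_{ij}|\le1/2$ satisfy

$$\Bigl|\mathbb P\bigl(\max_iV_i\le y\bigr)-\Phi(y)^\nu\Bigr|\le C\sum_{i<j}|c_{ij}|\exp\Bigl(-\frac{y^2}{1+|c_{ij}|}\Bigr).$$

## References

[1] Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48** 600–607.

[2] Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

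[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

[4] Bücher, A. and Staud, T. (2023). Limit theorems for non-degenerate U-statistics of block maxima for time series. arXiv:2308.13761.

[5] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

[6] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50** 2562–2586.

[7] Dehling, H., Giraudo, D. and Schmidt, S. K. (2023). U-statistics of local sample moments under weak dependence. arXiv:2302.09903.

[8] Drees, H. and Neblung, S. (2020). Asymptotics for sliding blocks estimators of rare events. arXiv:2003.01016.

[9] Flegal, J. M. and Jones, G. L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. *Ann. Statist.* **38** 1034–1070.

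[10] Franel, J. (1924). Les suites de Farey et le problème des nombres premiers. *Nachr. Ges. Wiss. Göttingen* 198–201.

[11] Görz, S. and Fried, R. (2025). Detecting changes in the mean of spatial random fields on a regular grid. arXiv:2512.11599.

[12] Lai, T. L. (1974). Limit theorems for delayed sums. *Ann. Probab.* **2** 432–440.

[13] Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer, New York.

[14] Meketon, M. S. and Schmeiser, B. (1984). Overlapping batch means: Something for nothing? *Proc. Winter Simulation Conference.*

[15] Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* **35** 299–314.

[16] Pedrosa, A. C. and Schmeiser, B. (1993). Asymptotic and finite-sample correlations between OBM estimators. *Proc. Winter Simulation Conference.*

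[17] Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer, Berlin.

[18] Robert, C. Y., Segers, J. and Ferro, C. A. T. (2009). A sliding blocks estimator for the extremal index. *Electron. J. Stat.* **3** 993–1020.

[19] Schmidt, S. K. (2021). Detecting changes in the trend function of heteroscedastic time series. arXiv:2108.09206.

[20] Schmidt, S. K., Wornowizki, M., Fried, R. and Dehling, H. (2021). An asymptotic test for constancy of the variance under short-range dependence. *Ann. Statist.* **49** 3460–3481. arXiv:2002.10178.

[21] Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* **143** 1249–1272.

[22] Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25** 790–809.

[23] Wornowizki, M., Fried, R. and Meintanis, S. G. (2017). Fourier methods for analyzing piecewise constant volatilities. *AStA Adv. Stat. Anal.* **101** 289–308.

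[24] Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* **52** 45–57.

[25] Zou, N., Volgushev, S. and Bücher, A. (2021). Multiple block sizes and overlapping blocks for multivariate time series extremes. *Ann. Statist.* **49** 295–320.
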